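\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\T}{\mathcal{T}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\Simp}{\mathcal{S}_{\mathit{imp}}}
\newcommand{\PS}{\textbf{PS}}
\newcommand{\PI}{\textbf{PI}}
\newcommand{\Mod}{\mathrm{PS}}
\newcommand{\Sat}{\mathrm{SAT}}
\newcommand{\poss}[1]{\langle #1\rangle}
\newcommand{\dmodels}{\models_{\leadsto}}
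\newcommand{\pmodels}{\models_{\mathsf{PDL}}}

\title{Modularity of action theories:\\ the limits of tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An action theory has no implicit static laws when its action laws exclude no
state that its static laws allow. Herzig and Varzinczak made this the central
postulate of modularity and decided it with an exponential algorithm. We
determine when a polynomial algorithm exists, assuming
$\mathrm{P}\neq\mathrm{NP}$. Let fluents be Boolean or finite-valued, and fix
finite sets of formula patterns for static laws, for antecedents and for effects.
The last two must contain the literals, and frame axioms count as effects. For
every such choice, deciding the postulate is in P, coNP-complete or
$\Pi^p_2$-complete, and an algebraic criterion tells which. For Boolean fluents
we list the polynomial cases explicitly. In all polynomial cases a theory can
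also be repaired in polynomial time, by weakening its executability laws as
little as possible. Completing its static laws is harder: for every choice of
patterns, recognizing an implicit static law is PSPACE-complete with one action
and EXPTIME-complete with two.
\end{abstract}

\tableofcontents

\section{Introduction}

A description of a dynamic domain says which states are possible, what actions
do, and when they can be performed. These parts may disagree without being
contradictory. If an action is declared executable in a state where its effects
cannot all be realized, then logic simply concludes that there is no such state.
The theory has acquired a static law that its designer never wrote.

Herzig and Varzinczak~\cite{HV} rule this out by their Postulate~\PS, on which
most of their results about modularity rest. Their main theorem
\cite[Theorem~4.3]{HV} says that \PS\ holds exactly when a certain algorithm
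returns the empty set. That algorithm visits every nonempty subset of the effect
and inexecutability laws of an action and computes prime implicates for each. It
therefore takes exponential time even when all effects are literals and there are
no static laws.

Whether this cost is necessary depends on the formulas that the designer may use.
We call a choice of formula patterns for static laws, antecedents and effects a
\emph{format}. Literals are always allowed as antecedents and as effects. Fluents
may range over any finite set, the Boolean case being that of~\cite{HV}. Our main
result, Theorem~\ref{th:main}, settles the complexity of \PS\ for \emph{every}
finite format: the problem is in P, coNP-complete or $\Pi^p_2$-complete.

The polynomial cases are governed by the size of the minimal sets of effects that
contradict the static laws. If the format bounds this size, then polynomially
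many satisfiability tests decide \PS. If a finite format does not bound it, then
\PS\ is coNP-hard, however easy those tests may be. The second statement is the
harder one, and we derive it from a theorem of Barto and Bul\'in on absorption in
finite algebras~\cite{BB}. For example, with conjunctions of literals as
antecedents and effects, \PS\ is in P for static laws with two literals per
clause. It is coNP-complete for Horn clauses with three literals, and
$\Pi^p_2$-complete for arbitrary clauses with three literals.

After the preliminaries (Section~\ref{sec:prelim}), we give the algorithm
(Section~\ref{sec:small}) and the lower bounds (Section~\ref{sec:large}). The
classification follows, with its explicit Boolean form
(Section~\ref{sec:class}). We then identify the polynomial cases among infinite,
recursively enumerable formats, assuming $\mathrm{FPT}\neq\mathrm{W}[1]$
(Section~\ref{sec:infinite}), and compare two ways of repairing a theory
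(Section~\ref{sec:repair}). Related work is discussed in
Section~\ref{sec:related}. The longer proofs are in the appendices. Numbered
references to~\cite{HV} and~\cite{Chen} are to the arXiv versions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Action theories}

Fix a finite set $D$ of values with $0,1\in D$. A domain has finitely many
actions and fluents. An \emph{atom} is an expression $p=d$, where $p$ is a fluent
and $d\in D$. \emph{Classical formulas} are Boolean combinations of atoms, and a
\emph{valuation} maps the fluents to $D$. When $D=\{0,1\}$ we write $p$ for $p=1$
and $\neg p$ for $p=0$, so that atoms are the literals of~\cite{HV}. A finite set
of formulas is identified with its conjunction.

\begin{definition}
An \emph{action theory} $\T$ consists of finite sets $\St$ of \emph{static laws}
$\varphi$, $\E$ of \emph{effect laws} $\varphi\to[a]\psi$, $\X$ of
\emph{executability laws} $\varphi\to\poss{a}\top$ and $\I$ of
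\emph{inexecutability laws} $\varphi\to[a]\bot$, together with a \emph{dependence
relation} $\leadsto$ between actions and atoms. Here $\varphi$ and $\psi$ are
classical.\footnote{In~\cite{HV} each such formula must moreover be consistent.
We do not require this. The reductions for Theorems~\ref{th:main}
and~\ref{th:complete} use only consistent formulas, so these theorems hold under
either convention.} A superscript $a$ selects the laws for action $a$.
\end{definition}

As in~\cite{CGH}, $a\leadsto(p=e)$ means that $a$ may bring $p=e$ about. The
\emph{frame laws} of $\T$ are the formulas
\[
 p=d\ \to\ [a]\bigvee\{p=e : e=d \text{ or } a\leadsto(p=e)\},
\]
where we omit those whose disjunction covers all of $D$. Dependence is
\emph{total} if every action is related to every atom. There are then no frame
laws.

Models are Kripke models with one relation per action and a valuation at each
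world. We write $\pmodels$ for global consequence, and $\dmodels$ for global
consequence with the frame laws as extra premises. A classical $\varphi$ is an
\emph{implicit static law} if $\T\dmodels\varphi$ and $\St\not\models\varphi$. We
use two postulates of~\cite{HV}, in their versions for any number of actions
(starred there).
\begin{itemize}
\item[] \PS: $\T$ has no implicit static law.
\item[] \PI: if $\T\dmodels\varphi\to[a]\bot$, then
$\St,\I\pmodels\varphi\to[a]\bot$.
\end{itemize}

A \emph{state} is a valuation satisfying $\St$. A state $w'$ is an
\emph{$a$-successor} of a state $w$ if $w'\models\psi$ for every effect,
inexecutability or frame law $\varphi\to[a]\psi$ with $w\models\varphi$. A state
with no $a$-successor is \emph{$a$-blocked}. Action $a$ is \emph{due} at $w$ if
$w$ satisfies an antecedent in $\X^a$. The state $w$ is \emph{stuck} if it is
$a$-blocked for some $a$ that is due at $w$.

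A set $U$ of states is \emph{closed} if each $w\in U$ has an $a$-successor in $U$
for every $a$ due at $w$. Unions of closed sets are closed, so there is a
greatest closed set $U_\T$. The second item below restates
\cite[Theorem~4.1]{HV}.

\begin{lemma}\label{lem:stuck}
\begin{enumerate}
\item For classical $\varphi$, $\T\dmodels\varphi$ if and only if $\varphi$ holds
throughout $U_\T$.
\item $\T$ satisfies \PS\ if and only if no state is stuck.
\end{enumerate}
\end{lemma}
\begin{proof}
The valuations occurring in a model of $\T$ and its frame laws form a closed set.
Conversely, a nonempty closed set with the successor relations is such a model.
This gives item~1. Every valuation is described by a formula, so \PS\ holds if
and only if $U_\T$ contains all states. This means that the set of all states is
closed.
\end{proof}

\subsection{Formats}

A \emph{pattern} is a satisfiable classical formula in fluents $p_1,\dots,p_r$,
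with $r\geq1$. We also view it as the relation $R\subseteq D^r$ that it defines.
For a set $\Theta$ of patterns, a \emph{$\Theta$-constraint} is obtained from a
member of $\Theta$ by substituting fluents for its fluents, with repetitions
allowed. A \emph{$\Theta$-formula} is a finite, possibly empty, conjunction of
$\Theta$-constraints.

\begin{definition}
A \emph{format} is a triple $\F=\langle\Gamma,\Delta,\Lambda\rangle$ of sets of
patterns such that $\Delta$ and $\Lambda$ contain $p_1=d$ for every $d\in D$. It
is \emph{finite} if all three sets are. A theory is \emph{in} $\F$ if
\begin{itemize}
\item its static laws are $\Gamma$-constraints;
\item the antecedents in $\E$, $\X$ and $\I$ are $\Delta$-formulas;
\item the consequents in $\E$ are $\Lambda$-formulas; and
\item the consequent of each frame law is equivalent to an instance of a unary
pattern of $\Lambda$.
\end{itemize}
\end{definition}

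The last condition always holds for Boolean fluents. It also holds if each action
is related to all or to none of the atoms of each fluent, and it holds for every
dependence relation if $\Lambda$ contains all unary patterns.

By $\Mod(\F)$ we denote the problem of deciding whether a given theory in $\F$
satisfies \PS. The format is fixed, and the input, of length $N$, includes the
lists of actions and fluents. By $\Sat(\Gamma,\Lambda)$ we denote the problem of
deciding whether a given $\Gamma$-formula and a given $\Lambda$-formula have a
common model. $\Sat(\Gamma,\Delta)$ is defined likewise. Hardness refers to
polynomial-time many-one reductions.

\subsection{Polymorphisms}

An operation $f\colon D^k\to D$ acts coordinatewise on tuples and on valuations.
It \emph{preserves} a relation $R$ if $f(u_1,\dots,u_k)\in R$ whenever all $u_i$
are in $R$. It is a \emph{polymorphism} of $\Theta$ if it preserves every member
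of $\Theta$. It is \emph{idempotent} if $f(x,\dots,x)=x$. A \emph{weak
near-unanimity} (WNU) operation is an idempotent operation of arity at least
three with
\[
 f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y).
\]
If these values all equal $x$, then $f$ is a \emph{near-unanimity} operation. We
rely on three results from algebra.

\begin{fact}[\cite{Bulatov,Zhuk}]\label{f:csp}
If a finite set $\Theta$ has a WNU polymorphism, then satisfiability of
$\Theta$-formulas is in P.
\end{fact}

\begin{fact}[\cite{BJK,MM}; see also {\cite[Sections~2.3 and~4.1]{ZhukStrong}}]
\label{f:hard}
Let $\Theta$ be finite, contain all patterns $p_1=d$, and have no WNU
polymorphism. Then there are disjoint nonempty sets $D_0,D_1\subseteq D$ such
that, for every nonempty $Q\subseteq\{0,1\}^k$, the relation
$Q^*=\bigcup_{q\in Q}D_{q_1}\times\dots\times D_{q_k}$ is defined by an
existentially quantified conjunction of $\Theta$-constraints and equalities.
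\end{fact}

\begin{fact}[{\cite[Theorem~1.1]{BB}}]\label{f:abs}
Consider finitely many relations on a finite set $A$, and a nonempty subset
$R\subseteq A$ preserved by all their polymorphisms. Suppose that there are
ternary idempotent polymorphisms $t_1,\dots,t_m$ satisfying
\begin{align}
 &t_1(x,x,y)=x,\qquad t_m(x,y,y)=y, \label{eq:ends}\\
 &t_j(x,y,y)=t_{j+1}(x,x,y) && (1\leq j<m), \label{eq:chain}\\
 &t_j(b,c,b')\in R && (1\leq j\leq m;\ b,b'\in R;\ c\in A). \label{eq:abs}
\end{align}
Then some idempotent polymorphism maps into $R$ every tuple of arguments with at
most one entry outside $R$.
\end{fact}

The hypothesis of Fact~\ref{f:abs} is called J\'onsson absorption, here in the
directed form of~\cite{KKMM}. Its conclusion is called absorption.

\section{Small conflicts}\label{sec:small}

\begin{example}\label{ex:door}
Let $\mathit{open}\to\neg\mathit{locked}$ be the only static law. Let
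\[
 \E=\{\mathit{powered}\to[\mathit{push}]\mathit{open}\},\qquad
 \X=\{\poss{\mathit{push}}\top\},\qquad \I=\emptyset,
\]
and let $\mathit{push}\leadsto\mathit{open}$ be the only dependence. The effect
law clashes with the frame law
$\mathit{locked}\to[\mathit{push}]\mathit{locked}$. Hence
$\neg(\mathit{powered}\wedge\mathit{locked})$ is an implicit static law.
\end{example}

Two laws were enough to expose the problem. How many may be needed in general?

\begin{definition}
A finite set $K$ of $\Lambda$-constraints is a \emph{conflict} if there is a
$\Gamma$-formula $\sigma$ such that $\sigma\wedge K$ is unsatisfiable and
$\sigma\wedge K'$ is satisfiable for every proper subset $K'$ of $K$. The
\emph{conflict number} $h(\F)$ is the supremum of the sizes of conflicts.
\end{definition}

Since $\{p=0,\,p=1\}$ is a conflict, $h(\F)\geq2$. The conflict number can be read
off from a single operation.

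\begin{definition}
An operation $f\colon D^k\to D$ is \emph{tolerant for} $R\subseteq D^r$ if
$f(u_1,\dots,u_k)\in R$ whenever at most one of $u_1,\dots,u_k\in D^r$ lies
outside $R$. A \emph{tolerant operation of} $\F$ is a polymorphism of $\Gamma$
that is tolerant for every member of $\Lambda$.
\end{definition}

Tolerance for the patterns $p_1=d$ forces $k\geq3$ and near-unanimity. So a
tolerant operation of $\F$ is a WNU polymorphism of $\Gamma\cup\Lambda$. The next
lemma adapts a standard argument, \emph{cf.}~\cite[Proposition~16]{BK}.

\begin{lemma}\label{lem:helly}
For $k\geq3$, $\F$ has a tolerant operation of arity $k$ if and only if
$h(\F)<k$.
\end{lemma}
\begin{proof}
($\Rightarrow$): Let $f$ be such an operation. Suppose that $K$ is a conflict,
witnessed by $\sigma$, with distinct members $\lambda_1,\dots,\lambda_k$. Choose
$w_i\models\sigma\wedge(K\setminus\{\lambda_i\})$. Each member of $K$ fails in at
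most one $w_i$. Hence $f(w_1,\dots,w_k)\models\sigma\wedge K$, a contradiction.

($\Leftarrow$): Take a fluent $q_v$ for each $v\in D^k$, so that valuations are
$k$-ary operations $f$. For a pattern $R$ and tuples $u_1,\dots,u_k$, the
condition $f(u_1,\dots,u_k)\in R$ is an instance of $R$ on these fluents. Let
$\sigma$ collect these conditions for $R\in\Gamma$ and all $u_i$ in $R$. Let $K$
collect them for $R\in\Lambda$ and at most one $u_i$ outside $R$. As there are
finitely many valuations, we may replace $\sigma$ and $K$ by equivalent finite
subsets.

All $k$ projections satisfy $\sigma$, and each member of $K$ is violated by at
most one projection. So $\sigma$ is consistent with any $k-1$ members of $K$.
Since $h(\F)<k$, it is consistent with $K$. A model of $\sigma\wedge K$ is a
tolerant operation.
\end{proof}

When $h(\F)$ is finite we need only look at small sets of laws, provided that
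frame laws are counted among them and that conjunctive effects are split. Let
$\C^a$ consist of the frame laws for $a$, written with $\Lambda$-constraints, and
of the laws $\varphi\to[a]\lambda$ where $\lambda$ is a conjunct of $\psi$ for
some $\varphi\to[a]\psi\in\E^a$. For $\hat\C\subseteq\C^a$, let
$\varphi_{\hat\C}$ and $\psi_{\hat\C}$ be the conjunctions of its antecedents and
of its consequents.

\begin{algorithm}[Finding the stuck states]\label{alg}\mbox{}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textbf{input:} a theory $\T$ in $\F$, where $h=h(\F)$ is finite\\
\textbf{output:} a set $\B^a$ of $\Delta$-formulas for each $a$, and a set $\Simp$\\
$\Simp:=\emptyset$\\
\textbf{for all} actions $a$ \textbf{do}\\
\> $\B^a:=\{\varphi:\varphi\to[a]\bot\in\I^a\}$\\
\> \textbf{for all} $\hat\C\subseteq\C^a$ with $1\leq|\hat\C|\leq h$ \textbf{do}\\
\>\> \textbf{if} $\St\wedge\psi_{\hat\C}$ is unsatisfiable \textbf{then} add
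 $\varphi_{\hat\C}$ to $\B^a$\\
\> \textbf{for all} $\varphi\to\poss{a}\top\in\X^a$ and $\beta\in\B^a$ \textbf{do}\\
\>\> \textbf{if} $\St\wedge\varphi\wedge\beta$ is satisfiable \textbf{then} add
 $\neg(\varphi\wedge\beta)$ to $\Simp$
\end{tabbing}
\end{algorithm}

\begin{theorem}\label{th:alg}
Let $h=h(\F)$ be finite. Algorithm~\ref{alg} terminates after $N^{h+O(1)}$ steps
and calls to $\Sat(\Gamma,\Lambda)$ and $\Sat(\Gamma,\Delta)$. Moreover:
\begin{enumerate}
\item A state is $a$-blocked if and only if it satisfies a member of $\B^a$.
\item A state is stuck if and only if it falsifies a member of $\Simp$. Every
member of $\Simp$ is an implicit static law.
\item $\T$ satisfies \PS\ if and only if $\Simp=\emptyset$.
\end{enumerate}
\end{theorem}
\begin{proof}
The bound follows from $|\C^a|=O(N)$. The tests have the stated form because the
antecedents of frame laws are atoms, and hence $\Delta$-constraints.

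A state satisfying a member of $\B^a$ is plainly $a$-blocked. Conversely, let $w$
be $a$-blocked and satisfy no antecedent in $\I^a$. Consider the laws of $\C^a$
whose antecedents hold at $w$. Their consequents are jointly inconsistent with
$\St$. A minimal inconsistent subset of these consequents is a conflict, so it
has at most $h$ members. It is nonempty because $w\models\St$. Choose one of the
laws under consideration for each member. The resulting $\hat\C$ is examined, and
$\varphi_{\hat\C}$ is added to $\B^a$ and holds at $w$. This proves item~1.

Consequently $w$ is stuck if and only if it satisfies one of the formulas
$\varphi\wedge\beta$ of the last loop, in which case that formula passes the
test. Stuck states lie outside $U_\T$. So each member of $\Simp$ follows from
$\T$ by Lemma~\ref{lem:stuck}, while the test shows that it does not follow from
$\St$. This proves item~2, and item~3 follows by Lemma~\ref{lem:stuck}.
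\end{proof}

The majority operation on $\{0,1\}$ preserves two-literal clauses and is tolerant
for literals. Thus $h=2$ in Example~\ref{ex:door}, and the algorithm finds the
implicit law from the pair of laws given there.

\section{Large conflicts}\label{sec:large}

Take the static laws $q_{j-1}\wedge p_j\to q_j$ for $1\leq j\leq m$. The literals
$q_0,p_1,\dots,p_m,\neg q_m$ then form a conflict. If $p_j$ is an effect exactly
when the $j$th clause of some formula holds, then finding a blocked state amounts
to satisfying that formula. The following definition and lemma adapt this idea
from Chen~\cite[Definition~3.1 and Proposition~3.2]{Chen}.

\begin{definition}
A \emph{critical family of length} $m\geq2$ consists of a $\Gamma$-formula
$\sigma$ and $\Lambda$-formulas $\psi_0,\psi_1,\dots,\psi_m$ whose conjunction is
unsatisfiable, but becomes satisfiable when any one of $\psi_1,\dots,\psi_m$ is
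deleted.
\end{definition}

Given such a family, let $\theta=\theta_1\wedge\dots\wedge\theta_m$ be a formula
over fresh fluents $z$. Assume that each $\theta_j$ is a disjunction of
\emph{terms}, that is, of conjunctions of atoms $z=0$ and $z=1$. Then $\theta$ is
satisfiable over $D$ if and only if it is satisfiable over $\{0,1\}$. Let
$\T_\theta$ have one action, total dependence, $\St=\sigma$,
$\X=\{\poss{a}\top\}$, $\I=\emptyset$, and
\[
 \E=\{[a]\psi_0\}\cup\{\tau\to[a]\psi_j : 1\leq j\leq m,\ \tau
 \text{ a term of }\theta_j\}.
\]
This theory is in $\F$.

\begin{lemma}\label{lem:critical}
A state of $\T_\theta$ is blocked if and only if it satisfies $\theta$. Hence
$\T_\theta$ satisfies \PS\ if and only if $\theta$ is unsatisfiable.
\end{lemma}
\begin{proof}
The successors of $w$ are the models of $\sigma$, $\psi_0$ and those $\psi_j$ for
which $w\models\theta_j$. There is none exactly when $w$ satisfies every
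$\theta_j$. As $\sigma$ is satisfiable and shares no fluent with $\theta$, every
assignment to the fluents of $\theta$ extends to a state.
\end{proof}

Does an infinite conflict number make \PS\ hard? It gives critical families of
unbounded length, but it says nothing about the size of $\sigma$, which a
polynomial reduction must control. For finite formats we can always take $\sigma$
of linear size.

\begin{theorem}\label{th:chain}
Let $\F$ be finite and have no tolerant operation. Given $m\geq2$, one can
construct in time polynomial in $m$ a critical family of length $m$ with $O(m)$
constraints in total.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

\begin{corollary}\label{cor:conp}
If $\F$ is finite and has no tolerant operation, then $\Mod(\F)$ is coNP-hard.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:critical} with the clauses of a 3-CNF formula as the
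$\theta_j$.
\end{proof}

Algorithm~\ref{alg} also describes the blocked states by polynomially many
$\Delta$-formulas. For finite formats, this too is possible only when there is a
tolerant operation, and the proof needs no assumption from complexity theory.

\begin{theorem}\label{th:size}
Let $\F$ be finite and have no tolerant operation. There are $c>0$ and, for
infinitely many $n$, a one-action theory in $\F$ with $O(n)$ constraints that has
the following property. If the blocked states are exactly the states satisfying
some member of a set $\B$ of $\Delta$-formulas, then $|\B|\geq2^{cn}$.
\end{theorem}
\begin{proof}
Let $r$ be the largest arity in $\Delta$ and $n$ a multiple of $2r$. Divide
$z_1,\dots,z_n$ into blocks of size $2r$. Let $\theta$ be a CNF formula with
$O(n)$ clauses saying that each block has even parity. It has $2^{n-n/(2r)}$
Boolean models, no two of which differ in just one fluent. Build $\T_\theta$ from
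Theorem~\ref{th:chain}.

Fix the other fluents to a model of $\sigma$, and let the $z_i$ range over
$\{0,1\}$. Each member of $\B$ then becomes an $r$-CNF formula. By
Lemma~\ref{lem:critical} its models satisfy $\theta$, so each is isolated: no
other model is at Hamming distance one. An $r$-CNF formula in $n$ variables has
at most $2^{n-n/r}$ isolated models~\cite{PPZ}. Covering the models of $\theta$
therefore takes at least $2^{n/(2r)}$ members of $\B$.
\end{proof}

\section{Classifying the formats}\label{sec:class}

\subsection{The three cases}

We have met three possible sources of difficulty: satisfying the effects,
satisfying the antecedents, and large conflicts. Our main theorem says that there
are no others.

\begin{theorem}\label{th:main}
Let $\F=\langle\Gamma,\Delta,\Lambda\rangle$ be a finite format over any finite
set of values.
\begin{enumerate}
\item If $\F$ has a tolerant operation and $\Gamma\cup\Delta$ has a WNU
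polymorphism, then $\Mod(\F)$ is in P, and Algorithm~\ref{alg} decides it in
polynomial time.
\item If $\Gamma\cup\Lambda$ has no WNU polymorphism, then $\Mod(\F)$ is
$\Pi^p_2$-complete.
\item In all other cases $\Mod(\F)$ is coNP-complete.
\end{enumerate}
The lower bounds hold already for one action with total dependence.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Thus, unless $\mathrm{P}=\mathrm{NP}$, Algorithm~\ref{alg} solves in polynomial
time every finite format that any algorithm does.

\begin{example}
Let $D=\{0,\dots,d\}$. Let static laws and antecedents be built from bounds
$\ell\leq p\leq u$ and difference constraints $p-q\leq c$, and effects from
bounds. The median of three numbers is monotone and commutes with adding a
constant, so it preserves all these patterns. It also lies in any interval that
contains two of its arguments. Hence it is tolerant, and \PS\ is in P for this
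format. If $p=q$ is allowed as an effect, then the sets
$\{p_1=0,\,p_1=p_2,\dots,p_{m-1}=p_m,\,p_m=1\}$ are conflicts. The median still
preserves all patterns, so \PS\ becomes coNP-complete.
\end{example}

\subsection{Boolean fluents}

For the theories of~\cite{HV} the criterion can be stated in terms of clauses.
Let $\Theta$ be a finite set of Boolean patterns containing both literals. It has
a WNU polymorphism exactly in the tractable cases of Schaefer~\cite{Schaefer}:
its members are all definable by Horn clauses, all by dual Horn clauses, all by
clauses with at most two literals, or all by linear equations modulo~2. It
remains to describe tolerance.

\begin{theorem}\label{th:bool}
Let $D=\{0,1\}$. A format, finite or not, has a tolerant operation if and only if
one of the following holds, up to equivalence of patterns.
\begin{enumerate}
\item[(a)] The members of $\Lambda$ are conjunctions of literals, and those of
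$\Gamma$ are conjunctions of clauses with at most two literals.
\item[(b)] For some $r\geq1$, the members of $\Lambda$ are conjunctions of
literals and of positive clauses with at most $r$ literals. The members of
$\Gamma$ are conjunctions of such formulas and of implications $p\to q$.
\item[(c)] As in (b), with negative clauses instead of positive ones.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bool}.
\end{proof}

Here are some instances, all with conjunctions of literals as antecedents.
\begin{center}
\begin{tabular}{lll}
Static laws & Effects besides literals & Complexity of \PS\\ \hline
two-literal clauses & none & in P\\
$p\to q$,\ \ $p\vee q\vee r$ & $p\vee q\vee r$ & in P\\
none & $p\to q$ & coNP-complete\\
$\neg p\vee\neg q$ & $p\vee q$ & coNP-complete\\
$p\wedge q\to r$ & none & coNP-complete\\
$p\oplus q\oplus r$ & none & coNP-complete\\
three-literal clauses & none & $\Pi^p_2$-complete
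\end{tabular}
\end{center}
The fourth line shows why static laws and effects must be classified together.
Mutual exclusions alone are tractable, and so are positive disjunctive effects,
but their combination is not.

\section{Generalizing to infinite formats}\label{sec:infinite}

Some natural formats, such as those allowing Horn clauses of any length, are
infinite. The same criterion identifies the polynomial cases, under the standard
assumption $\mathrm{FPT}\neq\mathrm{W}[1]$. This assumption says that no algorithm
decides whether a graph $G$ has a $k$-clique in time $g(k)\,|G|^{O(1)}$ with $g$
computable~\cite{DF}. Algorithms are only required to be correct on inputs in the
format.

\begin{theorem}\label{th:infinite}
Assume $\mathrm{FPT}\neq\mathrm{W}[1]$, and let $\Gamma$ and $\Lambda$ be
recursively enumerable. Then $\Mod(\F)$ is solvable in polynomial time if and only
if $\F$ has a tolerant operation and both $\Sat(\Gamma,\Delta)$ and
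$\Sat(\Gamma,\Lambda)$ are solvable in polynomial time.
\end{theorem}
\begin{proof}
($\Leftarrow$): By Lemma~\ref{lem:helly} and Theorem~\ref{th:alg}.

($\Rightarrow$): We use one action and total dependence. Let $\sigma$, $\delta$
and $\psi$ be a $\Gamma$-, a $\Delta$- and a $\Lambda$-formula. The conjunction
$\sigma\wedge\delta$ is satisfiable if and only if the theory with laws $\sigma$,
$\delta\to\poss{a}\top$ and $[a]\bot$ violates \PS. In particular we can test
whether $\sigma$ is satisfiable. If it is, then $\sigma\wedge\psi$ is satisfiable
if and only if the theory with laws $\sigma$, $[a]\psi$ and $\poss{a}\top$
satisfies \PS. So both satisfiability problems are polynomial.

Suppose that there is no tolerant operation, so that $h(\F)$ is infinite. Given
$G$ and $k$, enumerate pairs $(\sigma,K)$ until a conflict $K$ of size
$m\geq\max\{2,\binom{k}{2}\}$ with witness $\sigma$ appears. This takes time
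computable from $k$, and gives a critical family with $\psi_0=\top$. Code the
vertices of $G$ by bit strings of equal length, and take $k$ blocks of fresh
fluents of that length. For each pair $i<i'$, let one of the $\theta_j$ say that
blocks $i$ and $i'$ code adjacent vertices, using one term for each oriented
edge. Let the remaining $\theta_j$ be $\top$. By Lemma~\ref{lem:critical},
$\T_\theta$ violates \PS\ if and only if $G$ has a $k$-clique. Its size is
$g(k)\,|G|^{O(1)}$ for a computable $g$, so $\mathrm{FPT}=\mathrm{W}[1]$, a
contradiction.
\end{proof}

\section{Repairing a theory}\label{sec:repair}

Among the remedies for a violation of \PS\ discussed in~\cite{HV} are weakening
the executability laws and adding the implicit laws to $\St$. We now show that
these two differ greatly in cost.

\subsection{Weakening executabilities}

With the sets $\B^a$ of Algorithm~\ref{alg}, let $\T'$ be obtained from $\T$ by
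replacing $\X$ and $\I$ with
\begin{align*}
 \X'&=\Bigl\{\bigl(\varphi\wedge\textstyle\bigwedge_{\beta\in\B^a}\neg\beta\bigr)
 \to\poss{a}\top : \varphi\to\poss{a}\top\in\X\Bigr\},\\
 \I'&=\{\beta\to[a]\bot : a\text{ an action},\ \beta\in\B^a\}.
\end{align*}
The antecedents in $\X'$ need not be $\Delta$-formulas.

\begin{theorem}\label{th:repair}
Let $\F$ be finite and have a tolerant operation. For $\T$ in $\F$, the theory
$\T'$ is computable in polynomial time, has the same states and successors as
$\T$, and satisfies \PS\ and \PI. Moreover, let $\mathcal{Y}$ be any set of
executability laws such that $\St,\X\pmodels\mathcal{Y}$ and replacing $\X$ by
$\mathcal{Y}$ in $\T$ yields \PS. Then $\St,\X'\pmodels\mathcal{Y}$.
\end{theorem}
\begin{proof}
Computing the $\B^a$ needs only $\Sat(\Gamma,\Lambda)$, which is in P by
Fact~\ref{f:csp}. By Theorem~\ref{th:alg}, the antecedents in $\I'$ hold at
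exactly the blocked states. So successors are unchanged, no state of $\T'$ is
stuck, and \PS\ holds. If $\St$ is inconsistent, the remaining claims are
trivial. Otherwise the states with the successor relations form a model of $\T'$
and its frame laws. Hence $\T'\dmodels\varphi\to[a]\bot$ implies that every state
satisfying $\varphi$ is $a$-blocked, and so satisfies a member of $\B^a$. This
gives \PI.

Finally, let $\varphi\to\poss{a}\top\in\mathcal{Y}$ and let $w$ be a state
satisfying $\varphi$. The model with the single world $w$, and a loop for just
those actions that $\X$ makes due at $w$, satisfies $\St$ and $\X$. It therefore
satisfies $\mathcal{Y}$, so $\X$ makes $a$ due at $w$. Since $\mathcal{Y}$ yields
\PS, $w$ is not $a$-blocked. Thus $w$ satisfies an antecedent in $\X'$ for $a$.
\end{proof}

\subsection{Completing the static laws}

Adding $\Simp$ to $\St$ removes the stuck states, but their predecessors may then
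become stuck.\footnote{For this reason the prime implicates in
\cite[Algorithm~4.1]{HV} must be recomputed in each pass if all implicit laws are
wanted. The arXiv version always takes them relative to the original $\St$. On
the laws $p\to[a]q$, $q\to[a]\bot$ and $\poss{a}\top$, with $a\leadsto q$, it
returns the equivalent of $\neg q$ and misses $\neg p$. Its use as a test for
\PS\ is unaffected.} No format avoids the cost of this iteration.

\begin{theorem}\label{th:complete}
Let $\F$ be any format. Deciding whether a given classical formula is an implicit
static law of a given theory in $\F$ is EXPTIME-complete, already for two
actions. For one action it is PSPACE-complete. The lower bounds hold with
$\St=\emptyset$ and with conjunctions of atoms as antecedents and effects.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:complete}.
\end{proof}

In the formats of Theorem~\ref{th:main}(1) we can thus find \emph{some} implicit
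static law in polynomial time whenever one exists. Yet, since
$\mathrm{P}\neq\mathrm{EXPTIME}$, no polynomial algorithm tests a \emph{given}
candidate when there are two actions.

\section{Related work}\label{sec:related}

The postulates and the semantic test of Lemma~\ref{lem:stuck} are due to Herzig
and Varzinczak~\cite{HV}, as is the idea of confronting executability laws with
conjunctions of effect laws. Varzinczak's later work on theory
change~\cite{Varzinczak} relies on their algorithms to ensure modularity. We know
of no earlier classification of the complexity of \PS.

Pirri and Reiter~\cite{PR} guarantee consistency, in the absence of static laws,
by requiring that laws with opposite effects have incompatible antecedents. In
our terms they exploit a conflict number of two. Lang, Lin and
Marquis~\cite{LLM} analyse the complexity of a related executability problem for
causal theories. That unrestricted \PS\ lies at the second level of the
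polynomial hierarchy is to be expected from its quantifier structure. The content
of Theorem~\ref{th:main} is the exact position of both boundaries.

The closest work on constraints is Chen's~\cite{Chen}. His $\forall\exists$
formulas with extended constraints correspond to theories without static laws,
with total dependence, and with conjunctions of atoms as antecedents. He proves
coNP upper bounds for several kinds of polymorphisms, a Boolean dichotomy between
coNP and maximal complexity, and coNP-hardness whenever critical families can be
constructed efficiently. Theorem~\ref{th:chain} determines exactly when they can,
for finite formats and in the presence of static laws. Bova, Chen and
Valeriote~\cite{BCV} give algebraic conditions for coNP- and $\Pi^p_2$-hardness
of a different problem, the comparison of primitive positive formulas. Nordh and
Zanuttini~\cite{NZ} classify abduction by restricting several parts of the input
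separately, as formats do.

The link between near-unanimity operations and small inconsistent sets goes back
to Baker and Pixley~\cite{BP} and to Feder and Vardi~\cite{FV}. For
$\Gamma=\emptyset$, tolerant operations are the 1-tolerant polymorphisms with
which Larose, Loten and Tardif characterize finite duality~\cite{LLT}.
Fact~\ref{f:abs} extends a theorem of Barto~\cite{Barto}. Barto and
Kazda~\cite{BK} already read J\'onsson chains as paths built from the three
projections, and Appendix~\ref{app:chain} turns that reading into a reduction.
Theorem~\ref{th:complete} uses the familiar simulation of machines by actions,
as in~\cite{FL,Bylander}.

\section{Conclusion}

We have replaced the exponential test for implicit static laws by a
classification of all finite formats into three complexity classes. One algorithm
covers all the polynomial cases. It also yields a repair that satisfies \PS\ and
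\PI\ and keeps as much of the executability laws as possible.

Our formats always allow literals as antecedents and as effects, and they
restrict only the shape of the laws. We have not treated theories whose effects
are all unconditional, or restrictions on how laws share fluents. Either might
give further tractable classes.

\appendix

\section{Proof of Theorem~\ref{th:chain}}\label{app:chain}

Let $\F$ be finite and have no tolerant operation. Put
$\Theta=\Gamma\cup\Lambda$. All polymorphisms of $\Theta$ are idempotent, since
$\Lambda$ contains the patterns $p_1=d$.

\begin{lemma}\label{lem:one}
There is $R\in\Lambda$ for which no polymorphism of $\Theta$ is tolerant.
\end{lemma}
\begin{proof}
For polymorphisms $f$ and $g$ of arities $k$ and $\ell$, consider the
polymorphism
\[
 f\bigl(g(x_{11},\dots,x_{1\ell}),\dots,g(x_{k1},\dots,x_{k\ell})\bigr).
\]
Let $R\in\Lambda$, and apply it to tuples of which at most one lies outside $R$.
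As $g$ preserves $R$, at most one of the $k$ inner values lies outside $R$, and
none does if $g$ is tolerant for $R$. So the composition is tolerant for $R$
whenever $f$ or $g$ is. If each of the finitely many members of $\Lambda$ had a
tolerant polymorphism, repeated composition would give a tolerant operation of
$\F$.
\end{proof}

Fix such an $R$, let $r$ be its arity, and put $A=D^r$.

\begin{lemma}\label{lem:nochain}
There are no ternary polymorphisms $t_1,\dots,t_m$ of $\Theta$ that satisfy
\eqref{eq:ends} and \eqref{eq:chain} on $D$ and, acting coordinatewise on $A$,
satisfy \eqref{eq:abs}.
\end{lemma}
\begin{proof}
Equip $A$ with the finitely many relations
\begin{align*}
 E_{ii'}&=\{(u,v)\in A^2: u_i=v_{i'}\} && (1\leq i,i'\leq r),\\
 \tilde Q&=\{(u^1,\dots,u^s)\in A^s:(u^1_1,\dots,u^s_1)\in Q\}
 && (Q\in\Theta\text{ of arity }s).
\end{align*}
Let $g$ be a polymorphism of these relations. As it preserves $E_{ii}$, the $i$th
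coordinate of its value is a function $g_i$ of the $i$th coordinates of its
arguments. As it preserves $E_{ii'}$, we have $g_i=g_{i'}$. As it preserves
$\tilde Q$, the operation $g_1$ preserves $Q$. Conversely, the coordinatewise
action of any polymorphism of $\Theta$ preserves all these relations. So the
polymorphisms on $A$ are exactly these coordinatewise actions. In particular they
are idempotent and preserve the subset $R$ of $A$.

If $t_1,\dots,t_m$ existed, Fact~\ref{f:abs} would therefore give a polymorphism
of $\Theta$ that is tolerant for $R$, contrary to the choice of $R$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:chain}.}
Take a fluent $q_{j,v}$ for each $1\leq j\leq m$ and $v\in D^3$. Identify
$q_{j,(x,y,y)}$ with $q_{j+1,(x,x,y)}$ for all $j<m$ and $x,y\in D$. Reading the
value of $q_{j,v}$ as $t_j(v)$, valuations correspond exactly to sequences of
ternary operations that satisfy \eqref{eq:chain}. As in Lemma~\ref{lem:helly}, a
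condition $t_j(u,u',u'')\in Q$ is an instance of the pattern $Q$. We can thus
write
\begin{itemize}
\item a $\Gamma$-formula $\sigma$ saying that every $t_j$ preserves $\Gamma$;
\item a $\Lambda$-formula $\psi_0$ saying that every $t_j$ preserves $\Lambda$
and, by means of atoms, that \eqref{eq:ends} holds;
\item for $1\leq j\leq m$, a $\Lambda$-formula $\psi_j$ saying that $t_j$
satisfies \eqref{eq:abs}.
\end{itemize}
Each $j$ contributes a number of constraints that depends only on $\F$, so the
size and time bounds hold. The whole conjunction is unsatisfiable by
Lemma~\ref{lem:nochain}.

Now delete $\psi_j$, and let $\pi_1,\pi_2,\pi_3$ be the ternary projections. Put
$t_i=\pi_1$ for $i<j$, $t_j=\pi_2$, and $t_i=\pi_3$ for $i>j$. Projections
preserve every relation. Conditions \eqref{eq:ends} and \eqref{eq:chain} follow
from
\begin{gather*}
 \pi_1(x,y,y)=\pi_1(x,x,y)=\pi_2(x,x,y)=x,\\
 \pi_2(x,y,y)=\pi_3(x,y,y)=\pi_3(x,x,y)=y.
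\end{gather*}
Both $\pi_1$ and $\pi_3$ satisfy \eqref{eq:abs}. So this valuation satisfies all
the remaining formulas. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{lemma}\label{lem:encode}
Let $\Theta$, $D_0$ and $D_1$ be as in Fact~\ref{f:hard}. From a 3-CNF formula
$\theta$ with variables $V$ one can compute in polynomial time a $\Theta$-formula
$\hat\theta$, over $V$, a new fluent $s$ and auxiliary fluents, with the
following property. An assignment to $V\cup\{s\}$ extends to a model of
$\hat\theta$ if and only if its values lie in $D_0\cup D_1$ and, reading $D_i$ as
the truth value $i$, it satisfies $s\to\theta$.
\end{lemma}
\begin{proof}
As usual we assume that $\theta$ has at least one clause and that each clause has
three distinct variables. For a clause $\chi$, the formula $s\to\chi$ is one of
eight Boolean relations $Q$ of arity four. Fix a definition of each $Q^*$. No two
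coordinates of $Q^*$ are always equal, so the equalities in its definition can be
removed by substituting for quantified variables. Conjoin one copy of the
appropriate definition for each clause, with fresh auxiliary fluents, and drop
the quantifiers.
\end{proof}

Choose $d_0\in D_0$ and $d_1\in D_1$. Note that $\hat\theta$ is always
satisfiable, with $s=d_0$. Define $\varepsilon\colon D\to\{0,1\}$ by
$\varepsilon(0)=0$ and $\varepsilon(d)=1$ for $d\neq0$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:main}.}
\emph{Upper bounds.} In case~1, both $\Gamma\cup\Delta$ and $\Gamma\cup\Lambda$
have WNU polymorphisms, and $h(\F)$ is finite by Lemma~\ref{lem:helly}. So
Algorithm~\ref{alg} is polynomial by Theorem~\ref{th:alg} and Fact~\ref{f:csp}.

In general, by Lemma~\ref{lem:stuck}, \PS\ says that for every state $w$ and
every $a$ due at $w$ there is an $a$-successor of $w$. This is a $\Pi^p_2$
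condition. Given $w$ and $a$, the existence of a successor is decided by
evaluating the antecedents and making one call to $\Sat(\Gamma,\Lambda)$. In
case~3 this call is polynomial by Fact~\ref{f:csp}, so the problem is in coNP.

The theories used below have one action and total dependence.

\emph{Hardness in case 2.} We reduce from the truth of
$\forall x_1\dots x_n\,\exists\bar y\ \theta$, with $\theta$ in 3-CNF. Apply
Lemma~\ref{lem:encode} to $\Theta=\Gamma\cup\Lambda$, and split $\hat\theta$ into
a $\Gamma$-formula $\sigma$ and a $\Lambda$-formula $\psi$. Take fresh fluents
$z_1,\dots,z_n$. Let $\St=\sigma$, $\X=\{\poss{a}\top\}$ and $\I=\emptyset$. Let
$\E$ consist of $[a]\psi$, $[a](s=d_1)$, and the laws
\[
 z_i=d\ \to\ [a](x_i=d_{\varepsilon(d)})\qquad(1\leq i\leq n,\ d\in D).
\]
A state $w$ has a successor if and only if $\exists\bar y\,\theta$ is true when
each $x_i$ has the truth value $\varepsilon(w(z_i))$. Since $\sigma$ is
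satisfiable and does not mention the $z_i$, every assignment of truth values to
the $x_i$ arises from a state. So \PS\ holds if and only if the quantified
formula is true.

\emph{Hardness in case 3.} If $\F$ has no tolerant operation, use
Corollary~\ref{cor:conp}. Otherwise $\Gamma\cup\Delta$ has no WNU polymorphism,
since we are not in case~1. Given a 3-CNF formula $\theta$, apply
Lemma~\ref{lem:encode} to $\Theta=\Gamma\cup\Delta$, and split $\hat\theta$ into a
$\Gamma$-formula $\sigma$ and a $\Delta$-formula $\delta$. Let
\[
 \St=\sigma,\quad \E=\emptyset,\quad \X=\{\delta\to\poss{a}\top\},\quad
 \I=\{s=d_1\to[a]\bot\}.
\]
A state with $s\neq d_1$ is its own successor. So the stuck states are the models
of $\hat\theta\wedge(s=d_1)$, and \PS\ holds if and only if $\theta$ is
unsatisfiable. \qed

\section{Proof of Theorem~\ref{th:bool}}\label{app:bool}

($\Leftarrow$): Preservation and tolerance both pass to conjunctions, so we
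consider single clauses. In case (a), take the ternary majority. It is tolerant
for literals. If three valuations satisfy a two-literal clause, then two of them
satisfy the same literal, so majority preserves the clause.

In case (b), let $f$ have arity $r+2$ and return 1 if and only if at least two
arguments are 1. It is monotone, so it preserves implications. It is tolerant for
negative literals. If $r+1$ valuations satisfy a positive clause with at most $r$
literals, then two of them satisfy the same literal. So $f$ is tolerant for these
clauses too. Case (c) follows by exchanging 0 and 1.

($\Rightarrow$): Let $f$ be a tolerant operation of arity $k$. Every pattern is
equivalent to the conjunction of its prime implicates. Let $\chi$ be a prime
implicate of some $R\in\Gamma\cup\Lambda$. By primality, for each literal $l$ of
$\chi$ there is $v_l\in R$ in which $l$ is the only true literal of $\chi$.

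First, $\chi$ has fewer than $k$ literals. Otherwise apply $f$ to $v_l$ for $k$
different literals $l$. The result is in $R$, but by near-unanimity it falsifies
$\chi$.

Call $\chi$ \emph{long} if it has at least three literals, or if it has two and
$R\in\Lambda$.

\medskip\noindent\textbf{Claim.} Let $l,l'$ be distinct literals of $\chi$. Take
$k$ assignments to their two fluents, each making exactly one of $l,l'$ true. If
$\chi$ is long, allow one of the assignments to make both false instead. Then
applying $f$ to these assignments makes $l$ or $l'$ true.

\medskip
To prove this, extend each ordinary assignment to $v_l$ or $v_{l'}$. Extend the
exceptional one to $v_{l''}$ if $\chi$ has a third literal $l''$. If it has none,
then $R\in\Lambda$, and we extend the assignment arbitrarily. By preservation or
tolerance, $f$ maps the extensions into $R$, so the result satisfies $\chi$. Each
literal of $\chi$ other than $l$ and $l'$ is true in at most one extension, and
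is therefore false in the result. This proves the claim.

For $u\in\{0,1\}^k$, let $\bar u$ be its complement, and let $u^-$ be any tuple
obtained from $u$ by changing one 1 into 0. The implication
\begin{equation}\label{eq:down}
 f(u)=1\ \Longrightarrow\ f(u^-)=1
\end{equation}
cannot hold for all $u$ and $u^-$, since $f(1,\dots,1)=1$ and $f(0,\dots,0)=0$.

Suppose that a long prime implicate contains $p$ and $\neg q$. Give $p$ the
values $u^-$ and $q$ the values $u$. The claim yields \eqref{eq:down}. Hence every
long prime implicate is positive or negative.

Suppose next that there is a long positive prime implicate, and that some prime
implicate of some member of $\Gamma\cup\Lambda$ has two negative literals.
Applied to the latter with the values $u$ and $\bar u$, the claim shows that
$f(u)=1$ implies $f(\bar u)=0$. Applied to the former with $u^-$ and $\bar u$, it
shows that $f(\bar u)=0$ implies $f(u^-)=1$. Again we obtain \eqref{eq:down}.

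So if there is a long positive prime implicate, then all long ones are positive
and no prime implicate has two negative literals. This is case (b), with $r=k-1$.
Dually, a long negative prime implicate gives case (c). If no prime implicate is
long, we are in case (a). \qed

\section{Proof of Theorem~\ref{th:complete}}\label{app:complete}

\emph{Upper bounds.} We can compute $U_\T$ in exponential time, by starting from
all states and repeatedly deleting any state that has no remaining successor for
some due action. Lemma~\ref{lem:stuck} and a test of $\St\models\varphi$ then
decide the problem.

Now let there be one action and $n$ fluents. We claim that $w\in U_\T$ if and
only if some path of successors from $w$ either reaches a state where the action
is not due, or has $|D|^n$ steps. If $w\in U_\T$, following successors inside
$U_\T$ gives such a path. Conversely, a path of the first kind is a closed set. A
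path of the second kind repeats a state, and is a closed set when cut at the
repetition. The path can be guessed step by step in polynomial space. By
Savitch's theorem, membership in $U_\T$ is decidable in polynomial space, and we
can run through all valuations.

\emph{Lower bounds.} Every language in EXPTIME is decided by an alternating
machine $M$ using polynomial space~\cite{CKS}. We may assume that all branches
halt, that the head stays within $n$ cells, and that each non-halting
configuration has two next configurations, numbered 0 and 1. Write a
configuration as a word $C\in\Sigma^n$, where the letter under the head also
records the control state.

For $b\in\{0,1\}$ and $d\in D$, let $\mathit{next}(C,b,d)$ be next configuration
number $b$ if $C$ is universal, number $\varepsilon(d)$ if $C$ is existential,
and $C$ itself if $C$ is halting. Here $\varepsilon$ is as in
Appendix~\ref{app:main}. The $i$th letter of $\mathit{next}(C,b,d)$ is determined
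by $b$, $d$ and the \emph{window} of letters at positions $i-1$, $i$ and $i+1$,
with missing positions ignored.

Take a fluent $e$, and fluents $c_{i,\gamma}$ for $1\leq i\leq n$ and
$\gamma\in\Sigma$. Let $\mathit{cell}(i,\gamma)$ be the conjunction of
$c_{i,\gamma}=1$ and all $c_{i,\gamma'}=0$ with $\gamma'\neq\gamma$. The
\emph{code} of $(C,d)$ is the valuation satisfying $e=d$ and every
$\mathit{cell}(i,C_i)$. The theory has actions $a_0$ and $a_1$, total dependence,
no static laws, and the following laws for $b=0,1$:
\begin{itemize}
\item $\poss{a_b}\top$;
\item $c_{i,\gamma}=1\to[a_b]\bot$, whenever $\gamma$ records the rejecting state;
\item $\bigl(e=d\wedge\bigwedge_{|i'-i|\leq1}c_{i',\gamma_{i'}}=1\bigr)\to
[a_b]\,\mathit{cell}(i,\gamma)$, for every $d$, every $i$ and every window
$(\gamma_{i'})$ with at most one head, where $\gamma$ is the new letter at
position $i$.
\end{itemize}
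This theory has polynomial size and is in every format. If $C$ is reachable and
not in the rejecting state, then the $a_b$-successors of the code of $(C,d)$ are
exactly the codes of $(\mathit{next}(C,b,d),d')$, for $d'\in D$.

We show that $M$ accepts from a reachable $C$ if and only if some code of $C$ is
in $U_\T$. The proof is by induction on the length of the longest branch from
$C$. If $C$ is halting and accepting, its codes form a closed set. If it is
halting and rejecting, they are stuck. Otherwise we use the fact that, by
maximality of $U_\T$, a state is in $U_\T$ exactly when it has both an $a_0$- and
an $a_1$-successor there. For universal $C$, a code is thus in $U_\T$ if and only
if both next configurations have codes in $U_\T$. For existential $C$, the code
of $(C,d)$ is in $U_\T$ if and only if next configuration number $\varepsilon(d)$
has a code in $U_\T$. As $\varepsilon$ is onto, the induction is complete.

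Let $\iota$ be the conjunction of the formulas $\mathit{cell}(i,C_i)$ for the
initial configuration $C$. It is satisfiable and $\St=\emptyset$. By
Lemma~\ref{lem:stuck}, $\neg\iota$ is an implicit static law if and only if $M$
rejects. Since EXPTIME is closed under complement, this proves EXPTIME-hardness.
If $M$ is deterministic, the two actions have the same laws and $a_1$ can be
dropped. This proves PSPACE-hardness for one action. \qed

\end{document}
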